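# The worst-case size of stable combination tests under Gaussian dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the stable combination test of Ling and Rho (2021) can exceed its nominal level $s$ when the p-values come from one- or two-sided Z-tests with jointly normal statistics. The worst case is taken over the number of tests, the weights and the correlation matrix, for any fixed skewness $-1<\beta\le1$. For a fixed stability index $1/2<\alpha<1$, the worst-case size is $s+s^{1/\{\alpha(2-\alpha)\}+o(1)}$ as $s\to0$. For a fixed $\alpha<1/2$, it is $s+O(s^2)$. If $\alpha\uparrow1$ and $(1-\alpha)\sqrt{2\log(1/s)}\to a>0$, the ratio of the worst-case size to $s$ converges to $\Phi(a)+\phi(a)/a$. The upper bounds rest on a dimension-free inequality for the slack in Bonferroni's bound.

*Key words and phrases*: Additive combination test; Ehrhard's inequality; Gaussian dependence; stable distribution.

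## 1 Introduction

Heavy-tailed combination tests are attractive because they can be run without knowing how the p-values depend on each other. Ling and Rho (2021) embedded the Cauchy combination test (CCT) of Liu and Xie (2020) in the family of stable combination tests (SCTs), indexed by a stability parameter $\alpha$ and a skewness parameter $\beta$. They justified the critical value under mixing and anti-clustering conditions. From simulations with 40 correlated normal statistics, they recommended either the CCT or $(\alpha,\beta)\approx(0.9,1)$ when nothing is known about the dependence. This raises a question: what does an index slightly below one guarantee, if neither the correlations nor the number of tests is restricted?

Existing results do not answer it. For a fixed number of normal statistics, heavy-tailed tests are calibrated to first order as the level tends to zero; see Liu and Xie (2020), Fang et al. (2023) and Gui et al. (2025). Yang and Xue (2026) let the number of tests grow. Their Gaussian result requires comparable weights, correlations bounded away from one, and a dimension bounded by a power of the threshold. Liu (2026) obtains second-order terms for tail index one, in fixed dimension and for a fixed copula.

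Such restrictions matter. Ota (2026) showed that the size of the CCT can approach $1/2$ under weak equicorrelation. Under completely arbitrary dependence, sums of the powers $p_i^{-1/\alpha}$ with $\alpha<1$ need a correction factor $1/(1-\alpha)$, which is sharp as the dimension grows (Vovk and Wang, 2020; see Wilson, 2021, for the SCT with $\alpha=1/2$). This factor is 10 at $\alpha=0.9$.

This paper shows that joint normality alone removes that factor at small levels, for every fixed $\alpha<1$. For $1/2<\alpha<1$ we find the exact exponent of the remaining error. We also show that the guarantee is lost when $1-\alpha$ is of order $\{\log(1/s)\}^{-1/2}$, and we find the exact inflation on that scale. To our knowledge, no earlier work gives an error rate for these tests that is uniform over all dimensions and all Gaussian correlations.

Section 2 states the results, Section 3 evaluates the formulas, and Section 4 concludes. All proofs are in the Appendix.

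We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail, and $N$ for a standard normal variable. We put $\Psi(a)=E(N-a)^+=\phi(a)-a\bar\Phi(a)$. The standardized stable law $\boldsymbol S(\alpha,\beta)$, in the S1 parametrization, has distribution function $F(\cdot|\alpha,\beta)$ and upper $s$-quantile $t_s$.

## 2 Worst-Case Size

Given p-values $p_1,\dots,p_n$ and positive weights $w_i$ that sum to one, the SCT rejects the global null hypothesis when
$$T=\Big(\sum_{j=1}^nw_j^\alpha\Big)^{-1/\alpha}\sum_{i=1}^nw_iF^{-1}(1-p_i|\alpha,\beta)>t_s .$$

**Assumption 1.** *Under the global null hypothesis, $Z=(Z_1,\dots,Z_n)\sim N(0,\Sigma)$ for a correlation matrix $\Sigma=(\rho_{ij})$, possibly singular. Either $p_i=\bar\Phi(Z_i)$ for all $i$, or $p_i=2\bar\Phi(|Z_i|)$ for all $i$.*

Define
$$\operatorname{Size}_{\alpha,\beta}(s)=\sup_{n,\,w,\,\Sigma}\Pr(T>t_s).$$
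Every statement below holds separately for one-sided and for two-sided p-values. The test is exact under independence, so $\operatorname{Size}_{\alpha,\beta}(s)\ge s$.

**Remark 1.** We consider only $\alpha<1$. If $\alpha>1$, identical p-values with equal weights give $T=n^{1-1/\alpha}W$ with $W\sim\boldsymbol S(\alpha,\beta)$. The worst-case size is then at least $\Pr(W>0)$ at every level. For the one-sided CCT it is at least $1/2$ at every level below $1/2$ (Ota, 2026, Corollary 3.4).

### 2.1 Fixed index

**Theorem 1.** *Suppose Assumption 1 holds, and fix $\alpha$ and $-1<\beta\le1$. Let $s\to0$.*

*(i) If $1/2<\alpha<1$, then*
$$\operatorname{Size}_{\alpha,\beta}(s)=s+s^{\gamma_\alpha+o(1)},\qquad \gamma_\alpha=\frac1{\alpha(2-\alpha)} .$$

*(ii) If $\alpha=1/2$, then $\operatorname{Size}_{\alpha,\beta}(s)\le s+s^{4/3-o(1)}$.*

*(iii) If $0<\alpha<1/2$, then $\operatorname{Size}_{\alpha,\beta}(s)=s+O(s^2)$.*

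The proof is in Appendix B.

**Remark 2.** The exponent does not depend on $\beta$. It tends to $4/3$ as $\alpha\downarrow1/2$ but is at least 2 for every $\alpha<1/2$, so it jumps at the Lévy index. Wilson (2021) met the same threshold when comparing the SCT with Bonferroni's test.

**Remark 3.** The lower bound in (i) comes from weak dependence: equal weights, a common correlation of order $\log(1/s)/\log n$, and $n\to\infty$. Correlations of order $1/\log n$ are known to be critical for Gaussian maxima (Mittal and Ylvisaker, 1975), and Ota (2026) used them for the CCT. The main work is to show that no other correlation matrix gives a smaller exponent.

### 2.2 Index close to one

Since $\gamma_\alpha-1$ is about $(1-\alpha)^2$ near $\alpha=1$, Theorem 1 suggests a transition when $(1-\alpha)^2\log(1/s)$ is bounded. The next theorem describes it exactly.

**Theorem 2.** *Suppose Assumption 1 holds and fix $-1<\beta\le1$. Let $\alpha\uparrow1$ and $s\to0$ so that $(1-\alpha)\sqrt{2\log(1/s)}\to a\in(0,\infty]$. Then*
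$$\frac{\operatorname{Size}_{\alpha,\beta}(s)}{s}\longrightarrow\Phi(a)+\frac{\phi(a)}a ,$$
*where the limit is read as 1 if $a=\infty$.*

The proof is in Appendix C. The limit exceeds 1 for every finite $a$ and diverges as $a\downarrow0$.

**Remark 4.** The statistics of the true null hypotheses satisfy Assumption 1 whenever all statistics are jointly normal. Hence $\operatorname{Size}_{\alpha,\beta}(s)$ also bounds the family-wise error rate of the closed testing procedure built from the SCT, for any number of hypotheses.

**Remark 5.** Both upper bounds come from Lemma A.2. It says that the slack in Bonferroni's inequality cannot grow quickly with the level unless the slack is very small. Its proof passes to an extremal weighting and then applies Ehrhard's inequality conditionally on each statistic. Gozlan et al. (2017) used Ehrhard's inequality in a related way to bound tails of log-convex functions.

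## 3 Numerical Illustration

The table lists $\gamma_\alpha$ and the limit in Theorem 2 at $a=(1-\alpha)\sqrt{2\log(1/s)}$. The entries are values of asymptotic formulas. They are neither simulation results nor finite-level bounds.

| $\alpha$ | $\gamma_\alpha$ | Inflation, $s=10^{-4}$ | Inflation, $s=5\times10^{-8}$ | Arbitrary dependence, $1/(1-\alpha)$ |
|---|---|---|---|---|
| 0.80 | 1.0417 | 1.13 | 1.05 | 5 |
| 0.90 | 1.0101 | 1.51 | 1.30 | 10 |
| 0.95 | 1.0025 | 2.40 | 1.93 | 20 |
| 0.99 | 1.0001 | 9.80 | 7.39 | 100 |

At $\alpha=0.9$ the worst-case relative error does vanish, but only like $s^{0.0101}$. A limiting inflation of 10% corresponds to $a\approx0.94$. This suggests taking $\alpha\le1-0.94/\sqrt{2\log(1/s)}$, or about 0.84 at the genome-wide level $5\times10^{-8}$.

## 4 Conclusion

For jointly normal statistics, an SCT with fixed $\alpha<1$ and $\beta>-1$ keeps small levels up to a polynomially small relative error, whatever the dimension, weights and correlations. We found the exponent for $1/2<\alpha<1$ and the limiting inflation as $\alpha$ approaches one. The exact order for $\alpha\le1/2$ is not determined here. The proofs use compactness, so they do not say how small $s$ must be.

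## Appendix A. Technical Lemmas

In Lemmas A.1–A.5 the p-values are one-sided. For $\theta\in[0,\infty)^n$, put $|\theta|=\sum_i\theta_i$ and
$$x_i=(\theta_i/p_i)^{1/\alpha},\qquad S_\theta=\sum_ix_i,\qquad U(\theta)=\Pr\Big(\bigcup_i\{p_i\le\theta_i\}\Big),\qquad d(\theta)=|\theta|-U(\theta).$$
Indices with $\theta_i=0$ are discarded. Both $U$ and the Bonferroni slack $d$ are nondecreasing in each coordinate. The law of $x_i$ is $\theta_i\nu$ restricted to $(\theta_i^{1/\alpha},\infty)$, where $\nu(du)=\alpha u^{-\alpha-1}du$. Constants never depend on $n$, $\theta$ or $\Sigma$.

Because $-\log\bar\Phi$ is convex, the logarithm of any nonempty partial sum of the $x_i$ is convex in $Z$.

Ehrhard (1983) proved that, for convex sets $A,B$ of positive standard Gaussian measure $\mu$ and $0<t<1$,
$$\Phi^{-1}[\mu\{(1-t)A+tB\}]\ge(1-t)\Phi^{-1}\{\mu(A)\}+t\,\Phi^{-1}\{\mu(B)\}.$$
Call $Q$ a *convex tail* if $Q(y)=\Pr\{f(y,\xi)>0\}$ for a Gaussian vector $\xi$ and a jointly convex function $f$. Ehrhard's inequality shows that $\bar\Phi^{-1}(Q)$ is concave on $\{Q<1\}$ and that all sublevel sets of $Q$ are convex.

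**Lemma A.1.** *Let $Q_k$ be convex tails on $\mathbb R^m$ and let $\epsilon_k\downarrow0$. Suppose $Q_k/\epsilon_k$ is eventually bounded on each compact set. Then a subsequence of $Q_k/\epsilon_k$ converges locally uniformly to a log-convex function $q\ge0$.*

*In particular, let $S_k$ be sums of the form $S_\theta$, possibly with varying indices. If $\limsup_k\Pr(S_k>t)/\epsilon_k\le Ct^{-\alpha}$ for all $t>0$, then along a subsequence $\Pr(S_k>t)/\epsilon_k\to ct^{-\alpha}$ for all $t>0$ and some $c\ge0$.*

*Proof.* For each $0<r\le1$, the function $\bar\Phi^r$ is decreasing, and it is convex on some right half-line. On any cube $Q_k\to0$ uniformly, so $(Q_k/\epsilon_k)^r$ is eventually convex there. Taking $r=1$ gives a locally uniformly convergent subsequence. Its limit has $q^r$ convex for every $r$, and letting $r\downarrow0$ gives log-convexity.

For the last claim, take $Q_k(y)=\Pr(\log S_k>y)$. Then $e^{\alpha y}q(y)$ is convex and bounded on $\mathbb R$, hence constant. ∎

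**Lemma A.2.** *Let $\lambda,\sigma>0$ and $0<\delta<1$ satisfy $\sigma\delta\ge\Psi\{\lambda\sigma-1/(2\sigma)\}$, and put $v_0=\sqrt{2\log(1/\delta)}$. If $|\theta|\le\frac16\exp(-\sigma^2/2-\sigma v_0)$, then*
$$d(e\theta)\le e^{1+\lambda}d(\theta)+e\delta|\theta| .\tag{A.1}$$

*Proof.* By continuity we may assume that $\Sigma$ is nonsingular. Suppose (A.1) fails. Replace $\theta$ by a maximizer of
$$\theta'\mapsto d(e\theta')-e^{1+\lambda}d(\theta')-e\delta|\theta'|$$
over $\prod_i[0,\theta_i]$, and discard its zero coordinates. The maximum is positive, so at least two coordinates remain.

Let $b_i(l)$ be affine in $l$, with $\bar\Phi\{b_i(0)\}=\theta_i$ and $\bar\Phi\{b_i(1)\}=e\theta_i$. Define
$$q_i(l)=\Pr\{Z_j>b_j(l)\text{ for some }j\ne i\mid Z_i=b_i(l)\}\in(0,1).$$
The $i$th partial derivative of $d$ equals $q_i(0)$ at $\theta$ and $q_i(1)$ at $e\theta$. Decreasing $\theta_i$ cannot increase the objective, so
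$$q_i(1)-e^\lambda q_i(0)\ge\delta\qquad\text{for every }i.\tag{A.2}$$

The function $q_i$ is a convex tail, so $H_i=\bar\Phi^{-1}(q_i)$ is concave. Put $v=H_i(1)$. By (A.2), $v\le v_0$. If $H_i(0)<v+1/\sigma$, then
$$q_i(1)-e^\lambda q_i(0)<\int_v^\infty\phi(z)\big\{1-e^{\lambda-z/\sigma-1/(2\sigma^2)}\big\}dz\le E\Big(\frac N\sigma+\frac1{2\sigma^2}-\lambda\Big)^+\le\delta,$$
contrary to (A.2). Thus $H_i(0)-H_i(1)\ge1/\sigma$, and concavity gives
$$1-q_i(1+u)\le\Phi(v_0-u/\sigma),\qquad u\ge0.$$

Define $\Lambda_i$ by $Z_i=b_i(\Lambda_i)$. Its distribution function $G_i(l)=\bar\Phi\{b_i(l)\}$ is log-concave, with $G_i(0)=\theta_i$ and $G_i(1)=e\theta_i$. Hence $G_i'(l)\le G_i(l)\le e^l\theta_i$ for $l\ge1$. Given $\Lambda_i=l$, the probability that $\Lambda_i$ is the smallest of the $\Lambda_j$ is $1-q_i(l)$. One of them is the smallest, so
$$1\le e|\theta|\Big\{1+\int_0^\infty e^u\Phi(v_0-u/\sigma)\,du\Big\}\le e|\theta|\big(1+e^{\sigma v_0+\sigma^2/2}\big)\le\frac{2e}6<1 .$$
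This is a contradiction. ∎

**Lemma A.3.** *Suppose that either (a) $\lambda>0$ and $1<g<(1+\lambda)^2/(1+2\lambda)$, or (b) $\lambda>1$ and $g=2$. Then there is $C=C(\lambda,g)$ such that, for all $\theta$ and all $c\ge1$,*
$$d(c\theta)\le Cc^{1+\lambda}\{d(\theta)+|\theta|^g\}.\tag{A.3}$$

*Proof.* It suffices to show, for small $|\theta|$, that
$$d(e\theta)\le e^{1+\lambda}d(\theta)+C|\theta|^g.\tag{A.4}$$
Indeed, (A.4) then holds for all $\theta$ with a larger $C$, because $d(e\theta)\le e|\theta|$. Iterating it gives (A.3), since $g<1+\lambda$ and $d$ is monotone.

(a) Put $L=\log(1/|\theta|)$, $\delta=|\theta|^{g-1}$ and $\sigma=(v_0+1)/\lambda$. For large $L$ we have $\Psi\{\lambda\sigma-1/(2\sigma)\}\le\phi(v_0)\le\sigma\delta$. Also
$$\sigma^2/2+\sigma v_0=(g-1)\frac{1+2\lambda}{\lambda^2}L+O(\sqrt L)\le L-\log6 .$$
Lemma A.2 therefore gives (A.4).

(b) Assume that $\Sigma$ is nonsingular and put $b_i=\bar\Phi^{-1}(\theta_i)$. We first use an argument of Nazarov (2003), valid for any $\theta\in(0,1)^n$. The events
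$$\{Z_i>b_i,\ \ Z_j-b_j<\rho_{ij}(Z_i-b_i)\text{ for all }j\ne i\}$$
are disjoint, and the $i$th has probability $\theta_i\,\partial_iU(\theta)$. Hence $\sum_i\theta_i\partial_iU\le U$, which implies
$$U(c\theta)\le cU(\theta),\qquad c\ge1.\tag{A.5}$$

Now let $|\theta|$ be small and fix $i$. Given $Z_i=b_i$, the event $\{Z_j>b_j\}$ has probability $\bar\Phi(y)$, where $y=(b_j-\rho b_i)/\tau$, $\rho=\rho_{ij}$ and $\tau=\sqrt{1-\rho^2}$. If $\rho<0$, this probability is at most $\theta_j$.

For $\rho\ge0$, let $m=\bar\Phi/\phi$. For $b>0$ we have $m(b)\le1/b$ and $0\le-m'(b)\le b^{-2}$. Together with $b_i-\rho b_j=\tau^2b_i-\rho\tau y$, these give
$$m(b_j)-\rho m(b_i)\le\frac{1-\rho}{b_j}+\rho\Big(\frac1{b_j}-\frac1{b_i}\Big)^+\le\frac{\tau^2}{b_j}+\frac{\tau y^-}{b_ib_j}.$$
Moreover, $1/m(y)\le y^++1$, $y^-/m(y)\le1$ and $\tau y^+\le b_j$. Along the ray $e^l\theta$, $0\le l\le1$, it follows that
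$$\frac d{dl}\log\bar\Phi(y)=\frac{m(b_j)-\rho m(b_i)}{\tau m(y)}\le1+\frac1{b_j}+\frac1{b_ib_j}\le\lambda .$$

Apply (A.5) to the conditional law of the $Z_j$ with $\rho_{ij}\ge0$, and apply the union bound to the others. This gives $(\partial_id)(e\theta)\le e^\lambda(\partial_id)(\theta)+e|\theta|$. Integrating along the segment from $0$ to $\theta$ yields (A.4). ∎

**Lemma A.4.** *Fix $0<\alpha<1$. Uniformly as $|\theta|\to0$,*
$$\Pr(S_\theta>1)-|\theta|\le-(1-\alpha)d(\theta)+o(|\theta|).$$

*Proof.* We have $\sum_iE\min(x_i,t)\le|\theta|t^{1-\alpha}/(1-\alpha)$. By subadditivity, $\Pr(S_\theta>t)\le|\theta|t^{-\alpha}/(1-\alpha)$.

By Lemma A.1, every sequence with $|\theta|\to0$ has a subsequence along which $\Pr(S_\theta>t)/|\theta|\to ct^{-\alpha}$. Dominated convergence on $0<t<1$ then shows that
$$\Pr(S_\theta>1)=(1-\alpha)E\min(S_\theta,1)+o(|\theta|).$$
Finally, $\sum_i\min(x_i,1)-\min(S_\theta,1)\ge(\#\{i:x_i>1\}-1)^+$, and the right side has mean $d(\theta)$. Thus $E\min(S_\theta,1)\le|\theta|/(1-\alpha)-d(\theta)$. ∎

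**Lemma A.5.** *Fix $0<\alpha<\kappa<1$ and $\eta>0$. There is $\delta_0>0$ with the following property. Let $x=x_i$, let $R$ be a sum of some of the other $x_j$, and put $B=E\min(x,R,1)^\kappa$. If $\theta_i\le\delta_0$ and $B\le\delta_0\theta_i$, then*
$$\Pr(x\le1,\,R\le1,\,x+R>1)\le\kappa\Pr(x>1,\,R>1)+\eta B.$$

*Proof.* The claim is trivial if $R$ is an empty sum. Suppose it fails along a sequence with $\theta_i\to0$ and $\epsilon=B/\theta_i\to0$. Markov's inequality gives
$$\Pr(x>u,R>r)\le B\min(u,r,1)^{-\kappa}.\tag{A.6}$$

*Step 1: a log-convex limit.* Let $Q(u,r)=\Pr(R>r\mid x=u)$. Write $Z_i=b+\zeta/b$, where $b=\bar\Phi^{-1}(\theta_i)$. Then $Q$ is a convex tail as a function of $(\zeta,\log r)$, and $\alpha\log x\to\zeta$ locally uniformly.

Since its sublevel sets are intervals, $Q(\cdot,r)\ge Q(u,r)$ throughout at least one of $[u/2,u]$ and $[u,2u]$. Hence (A.6) implies
$$Q(u,r)/\epsilon\le Cu^\alpha\min(u,r,1)^{-\kappa},\qquad u>2\theta_i^{1/\alpha}.\tag{A.7}$$
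By Lemma A.1, $Q/\epsilon\to q$ locally uniformly along a subsequence. The limit is nonincreasing in $r$, is log-convex in $(\log u,\log r)$, and obeys the bound in (A.7). So $t^{\kappa-\alpha}q(tu,tr)$ is convex in $\log t$ and bounded as $t\to0$. It is therefore nondecreasing in $t$.

*Step 2: the inequality in the limit.* For $0<t\le1$, define
$$J(t)=\int_0^t\{q(u,t-u)-q(u,t)\}\,\nu(du),\qquad G(t)=\int_t^\infty q(u,t)\,\nu(du),$$
$$D(t)=\int_0^\infty\int_{(t-u)^+}^tq(u,r)\,dr\,\nu(du).$$
Fatou's lemma gives $G(t)\le t^{-\kappa}$ by (A.6). It also gives $D(1)\le1$, because $\int_{(1-x)^+}^1 1\{R>r\}\,dr\le\min(x,R,1)^\kappa$. Monotonicity in $r$ gives $D(1)\ge G(1)$.

Rescaling $(u,r)$ by $t$ and using Step 1 shows that $D(t)\le t^{1-\kappa}D(1)$. By Fubini's theorem,
$$\int_t^1\{G(\tau)-J(\tau)\}\,d\tau=D(1)-D(t)\ge(1-t^{1-\kappa})\,G(1).$$
As $\tau\uparrow1$, dominated convergence gives $G(\tau)\to G(1)$, and Fatou's lemma gives $\liminf J(\tau)\ge J(1)$. Dividing by $1-t$ and letting $t\uparrow1$, we obtain $J(1)\le\kappa G(1)$.

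Again by Fatou's lemma, $G(1)\le\liminf\Pr(x>1,R>1)/B$. For fixed $\omega\in(0,1/2)$, (A.7) and dominated convergence give
$$\lim\Pr(\omega<x\le1,\ 1-x<R\le1)/B\le J(1).$$

*Step 3: small values of $x$.* Let $0<u\le1/4$. The function $y\mapsto\Pr(x>u,\log R\le y)$ is log-concave, since Gaussian measures are log-concave (Prékopa, 1973). Let $P_1$ and $P_0$ be its values at $0$ and $-\log2$. Then $P_1\le\theta_iu^{-\alpha}$. By (A.6), $P_1-P_0\le Bu^{-\kappa}$ and, eventually, $P_0\ge\theta_i-2B\ge\theta_i/2$.

Since $-\log(1-2u)\le4u\log2$, log-concavity yields
$$\Pr(x>u,\ 1-2u<R\le1)\le4uP_1\log\frac{P_1}{P_0}\le4u(P_1-P_0)\Big(1+\log\frac{P_1}{P_0}\Big)\le4Bu^{1-\kappa}\log(2eu^{-\alpha}).$$
Summing over $u=\omega/2,\omega/4,\dots$ shows that $\Pr(x\le\omega,\,1-x<R\le1)\le\eta B/2$ for a small fixed $\omega$. Combined with Step 2, this contradicts the choice of the sequence. ∎

The remaining lemmas return to the SCT, with one- or two-sided p-values. Rescaling the stable law does not change the test, so we now normalize it by $\Pr(W>t)\sim t^{-\alpha}$. Then $W$ has the law of $W_+-r_\beta^{1/\alpha}W_-$, where $r_\beta=(1-\beta)/(1+\beta)$ and $W_\pm$ are independent sums of the points of Poisson processes with intensity $\nu$. Put
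$$K=\frac8{(1+\beta)(1-\alpha)},\qquad h(u)=\Pr(W_+>u^{-1/\alpha}).$$

**Lemma A.6.** *Let $0<\alpha<1$, $-1<\beta\le1$ and $Ks\le1/4$. Then $t_s>0$ and $1/s-2K\le t_s^\alpha\le1/s+K$. Moreover,*
$$\operatorname{Size}_{\alpha,\beta}(s)\le\sup\Pr(S_\theta>1),$$
*where the supremum is over all one-sided systems with $|\theta|=s/(1-3Ks)$.*

*Proof.* Let $\psi=\pi\alpha/2+\arctan\{\beta\tan(\pi\alpha/2)\}$ and $A=\Gamma(\alpha)\sin(\psi)/\pi$. The convergent series for stable tails with $\alpha<1$ (Zolotarev, 1986, Section 2.4) reads
$$\Pr(W>t)=\frac1\pi\sum_{k\ge1}(-1)^{k-1}\frac{\Gamma(k\alpha)}{k!}\sin(k\psi)\Big(\frac{t^{-\alpha}}A\Big)^k,\qquad t>0.\tag{A.8}$$
Since $\sin\psi\ge(1+\beta)\sin(\pi\alpha)/2$, we have $A\ge(1+\beta)/\{2\Gamma(1-\alpha)\}\ge4/K$. Also $|\sin k\psi|\le k\sin\psi$ and $\Gamma(k\alpha)\le2(k-1)!\,\Gamma(\alpha)$. Hence
$$|\Pr(W>t)-t^{-\alpha}|\le Kt^{-2\alpha}\qquad\text{if }t^\alpha\ge K.$$
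This gives the bounds on $t_s$. It also gives $(W_i^+)^\alpha\le1/p_i+K$, where $W_i$ is the upper $p_i$-quantile of $W$.

Let $\pi_i=w_i^\alpha/\sum_jw_j^\alpha$, so that $T=\sum_i\pi_i^{1/\alpha}W_i$. Minkowski's inequality in $\ell^{1/\alpha}$ gives
$$(T^+)^\alpha\le\Big\{\sum_i(\pi_i/p_i)^{1/\alpha}\Big\}^\alpha+K.$$
Thus $T>t_s$ implies $\sum_i(\theta_i/p_i)^{1/\alpha}>1$ for $\theta_i=s\pi_i/(1-3Ks)$. In the two-sided case, this sum is at most the one-sided sum formed from the $2n$ statistics $\pm Z_i$ with weights $\theta_i/2$. ∎

**Lemma A.7.** *Under the conditions of Lemma A.6, let $\sigma>0$ and $V\sim N(0,1)$. Put $\Theta=e^{\sigma V-\sigma^2/2}$ for one-sided p-values and $\Theta=e^{-\sigma^2/2}\cosh(\sigma V)$ for two-sided p-values. With $\epsilon=\{(1+\sqrt s)t_s\}^{-\alpha}=s+O(Ks^{3/2})$,*
$$\operatorname{Size}_{\alpha,\beta}(s)\ge Eh(\epsilon\Theta)-O(K^2s^{3/2}).$$
*The implied constants depend only on $\beta$.*

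*Proof.* Take equal weights and $Z_i=\sqrt{\rho_n}V+\sqrt{1-\rho_n}\,\xi_i$, where $\rho_n=\sigma^2/(2\log n)$ and $V,\xi_1,\xi_2,\dots$ are independent standard normal variables. Given $V$, the p-values are i.i.d. As $n\to\infty$, Mills' ratio gives
$$n\Pr(p_i<u/n\mid V)\to u\Theta,\qquad n\Pr(1-p_i<u/n\mid V)\to u\Theta_- .$$
Here $\Theta_-=e^{-\sigma V-\sigma^2/2}$ in the one-sided case and $\Theta_-=1$ in the two-sided case. In both cases $E(\Theta\Theta_-)\le1$.

Given $V$, the terms $n^{-1/\alpha}W_i$ of absolute value above $\omega$ converge to the points of a Poisson process. The absolute values of the other terms have unconditional expected sum $O(\omega^{1-\alpha})$, uniformly in $n$. Therefore $T$ converges in distribution to
$$\Theta^{1/\alpha}W_+-(r_\beta\Theta_-)^{1/\alpha}W_-,$$
with $V$, $W_+$ and $W_-$ independent.

The first term exceeds $(1+\sqrt s)t_s$ with probability $Eh(\epsilon\Theta)$. Since $\Pr(W_\pm>t)\le t^{-\alpha}/(1-\alpha)$, the probability that the first term exceeds $t_s$ while the second exceeds $\sqrt s\,t_s$ is at most $r_\beta(1-\alpha)^{-2}t_s^{-2\alpha}s^{-1/2}$. This is $O(K^2s^{3/2})$. ∎

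## Appendix B. Proof of Theorem 1

**Upper bounds.** Let $(\lambda,g)$ be as in Lemma A.3, with $\alpha(1+\lambda)<1$. We claim that, for all small $|\theta|$,
$$\Pr(S_\theta>1)\le|\theta|+|\theta|^g.\tag{B.1}$$
For $\alpha\ge1/2$, letting $\lambda\uparrow1/\alpha-1$ allows every $g\in(1,\gamma_\alpha)$. For $\alpha<1/2$, we may take $1<\lambda<1/\alpha-1$ and $g=2$. Hence (B.1) and Lemma A.6 give all three upper bounds.

Choose $\kappa$ with $\alpha(1+\lambda)<\kappa<1$, and put $B_i=E\min(x_i,S_\theta-x_i,1)^\kappa$. Let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the ordered summands. Subadditivity of $u\mapsto\min(u,1)^\kappa$ gives
$$\sum_i\min(x_i,S_\theta-x_i,1)^\kappa\le2\sum_{i\ge2}\min(x_{(i)},1)^\kappa .$$
The expected number of $i\ge2$ with $x_{(i)}>u$ is at most $d(u^{-\alpha}\theta)$. By (A.3),
$$\sum_iB_i\le2\int_0^1\kappa u^{\kappa-1}d(u^{-\alpha}\theta)\,du\le C_0\{d(\theta)+|\theta|^g\}.\tag{B.2}$$

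Take $\eta=(1-\kappa)/C_0$, and let $\delta_0$ be given by Lemma A.5. Let $I=\{i:B_i>\delta_0\theta_i\}$, and let $\theta_I$ be the restriction of $\theta$ to $I$. Then $\delta_0|\theta_I|\le\sum_{i\in I}B_i$. So for small $|\theta|$, Lemma A.4 yields
$$\Pr(S_{\theta_I}>1)-|\theta_I|\le-(1-\kappa)d(\theta_I)+\eta\sum_{i\in I}B_i .$$

Now add the indices outside $I$ one at a time. When $x_i$ is added to the current sum $R$, we have $E\min(x_i,R,1)^\kappa\le B_i\le\delta_0\theta_i$. Lemma A.5 therefore gives
$$\begin{aligned}\Pr(R+x_i>1)-\Pr(R>1)-\theta_i&=\Pr(x_i\le1,R\le1,x_i+R>1)-\Pr(x_i>1,R>1)\\&\le-(1-\kappa)\Pr(x_i>1,R>1)+\eta B_i .\end{aligned}$$
In the same step, $d$ increases by the probability that $x_i$ and some earlier summand both exceed 1. This is at most $\Pr(x_i>1,R>1)$. Summing over the steps and using (B.2),
$$\Pr(S_\theta>1)-|\theta|\le-(1-\kappa)d(\theta)+\eta\sum_iB_i\le(1-\kappa)|\theta|^g .$$
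This proves (B.1).

**Lower bound in (i).** Put $h_0(u)=h(u)-u$. By (A.8) with $\beta=1$, $h$ is a power series whose first term is $u$. Since $h$ is also bounded and nondecreasing,
$$|h_0(u)|\le C\min(u,u^2),\qquad h_0'(u)\ge-Cu\qquad(u>0).$$

For $0<m<1$, the moment formula for positive stable laws gives
$$\int_0^\infty h(u)u^{-m-1}du=\frac{EW_+^{\alpha m}}m=\frac{\Gamma(1-\alpha)^m\,\Gamma(1-m)}{m\,\Gamma(1-\alpha m)}=:M(m).$$
The left side equals $\int_0^1h_0(u)u^{-m-1}du+(1-m)^{-1}+\int_1^\infty h(u)u^{-m-1}du$, which is meromorphic for $0<\operatorname{Re}m<2$. Analytic continuation therefore shows that
$$\int_0^\infty h_0(u)u^{-m-1}du=M(m),\qquad1<m<2.$$
Fix $m\in(1/\alpha,2)$, which is possible because $\alpha>1/2$. Both $\Gamma(1-m)$ and $\Gamma(1-\alpha m)$ are then negative, so $M(m)>0$.

In Lemma A.7, put $\epsilon'=\epsilon$ for one-sided and $\epsilon'=\epsilon/2$ for two-sided p-values. Choose $\sigma^2=2\log(1/\epsilon')/(2m-1)$, and let $Y=\epsilon'e^{\sigma V-\sigma^2/2}=e^{\sigma(V-m\sigma)}$. By dominated convergence,
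$$Eh_0(Y)=\frac{\phi(m\sigma)}\sigma\int_{\mathbb R}h_0(e^y)e^{-my-y^2/(2\sigma^2)}dy\sim\frac{\phi(m\sigma)}\sigma M(m)=s^{m^2/(2m-1)+o(1)}.$$

In the one-sided case, $Eh(\epsilon\Theta)=\epsilon+Eh_0(Y)$.

In the two-sided case, $\epsilon\Theta=Y+Y'$ with $Y'=\epsilon'e^{-\sigma V-\sigma^2/2}$. On $\{V>0\}$ we have $Y'\le Y$ and $YY'\le\epsilon^2$, so $h_0(Y+Y')\ge h_0(Y)-2C\epsilon^2$. On $\{V<0\}$ we have $|h_0(Y)|\le C\epsilon^2$. By symmetry, $Eh(\epsilon\Theta)\ge\epsilon+2Eh_0(Y)-O(\epsilon^2)$.

Since $m^2/(2m-1)<4/3$, errors of order $s^{3/2}$ are negligible. In both cases, therefore,
$$\operatorname{Size}_{\alpha,\beta}(s)-s\ge s^{m^2/(2m-1)+o(1)}.$$
As $m\downarrow1/\alpha$, the exponent tends to $\gamma_\alpha$. ∎

## Appendix C. Proof of Theorem 2

Here $K=O\{\sqrt{\log(1/s)}\}$, so the errors in Lemmas A.6 and A.7 are negligible.

**Upper bound.** Put $\lambda=1/\alpha-1$ and $k=e^{1/\alpha}=e^{1+\lambda}$. Consider any sequence of one-sided systems with $|\theta|\to0$ and $\lambda\sqrt{2L}\to a$, where $L=\log(1/|\theta|)$. Fix a finite $a'\in(0,a)$. In Lemma A.2, take
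$$\sigma=a'/\lambda,\qquad\delta=\Psi\{a'-1/(2\sigma)\}/\sigma\sim\lambda\Psi(a')/a'.$$
Then $v_0=o(\sigma)$. The lemma thus applies to all vectors $\theta'$ with $|\theta'|\le s_1$, where $s_1=\exp\{-(1+o(1))\sigma^2/2\}$. Because $a'<a$, we have $s_1\ge|\theta|^{1-\eta}$ eventually, for some fixed $\eta>0$. Rewriting (A.1) in terms of $U$ gives, for every $\theta'$,
$$kU(\theta')-U(e\theta')\le(k-e+e\delta)|\theta'|+k|\theta'|\,1\{|\theta'|>s_1\}.\tag{C.1}$$

We apply (C.1) with the random weights $\theta_i'=\theta_iE_i^{-\alpha}$, where the $E_i$ are i.i.d. standard exponential variables independent of $Z$. Since $p_i\le\theta_i'$ exactly when $x_i\ge E_i$,
$$EU(\theta')=E(1-e^{-S_\theta}),\qquad EU(e\theta')=E(1-e^{-kS_\theta}),\qquad E|\theta'|=\Gamma(1-\alpha)|\theta|.$$
The inequalities of Markov and Minkowski give
$$E\big(|\theta'|\,1\{|\theta'|>s_1\}\big)\le s_1^{-\lambda/2}|\theta|^{1+\lambda/2}\,\Gamma\Big(\frac{1-\alpha}2\Big)\le\frac{2|\theta|e^{-\eta\lambda L/2}}{1-\alpha}=o(|\theta|),$$
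because $\lambda^2L$ is bounded away from zero.

The expectation of the left side of (C.1) is $k\int_0^\infty(e^{-t}-e^{-kt})\Pr(S_\theta>t)\,dt$. Since $k\downarrow e$ and $\lambda\Gamma(1-\alpha)\to1$, we obtain
$$\limsup\frac1{|\theta|}\int_0^\infty(e^{-t}-e^{-et})\Pr(S_\theta>t)\,dt\le1+\frac{\Psi(a')}{a'}.\tag{C.2}$$

In particular, $\limsup\Pr(S_\theta>1)/|\theta|\le C(a')$. Applying this to $t^{-\alpha}\theta$ gives $\limsup\Pr(S_\theta>t)/|\theta|\le C(a')/t$ for each $t>0$. By Lemma A.1, every subsequence has a further subsequence along which $\Pr(S_\theta>t)/|\theta|\to c/t$. As $\int_0^\infty(e^{-t}-e^{-et})t^{-1}dt=1$, Fatou's lemma and (C.2) show that
$$c\le1+\Psi(a')/a'=\Phi(a')+\phi(a')/a'.$$
Letting $a'\uparrow a$ and using Lemma A.6 proves the upper bound.

**Lower bound.** For $a=\infty$ it follows from $\operatorname{Size}_{\alpha,\beta}(s)\ge s$, so let $a<\infty$. Fix $\eta>0$ and put $u_0=(1+\eta)(1-\alpha)$.

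The sum $W_+$ is at least its largest point, so $h(u)\ge1-e^{-u}$. The variable $W_+/\Gamma(1-\alpha)^{1/\alpha}$ has Laplace transform $e^{-z^\alpha}$, so it tends to 1 in probability as $\alpha\uparrow1$. Hence $h(u_0)\to1$. Since also $u_0\to0$,
$$Eh(\epsilon\Theta)\ge\{1-o(1)\}\big[\epsilon\,E(\Theta\,1\{\epsilon\Theta\le u_0\})+\Pr(\epsilon\Theta>u_0)\big].$$

In Lemma A.7, choose $\sigma$ so that $\epsilon\Theta=u_0$ at $V=\sigma+a$. Then $\sigma\sim\sqrt{2\log(1/s)}$ and $\sigma u_0\to(1+\eta)a$. The event $\{\epsilon\Theta>u_0\}$ is $\{V>\sigma+a\}$ in the one-sided case and $\{|V|>\sigma+a\}$ in the two-sided case. In both cases, a Gaussian change of mean and Mills' ratio give
$$E(\Theta\,1\{\epsilon\Theta\le u_0\})\to\Phi(a),\qquad\Pr(\epsilon\Theta>u_0)\sim\frac{\epsilon\,\phi(a)}{\sigma u_0}.$$
Thus $\liminf\operatorname{Size}_{\alpha,\beta}(s)/s\ge\Phi(a)+\phi(a)/\{(1+\eta)a\}$. Letting $\eta\downarrow0$ completes the proof. ∎
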